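# Learning Conjunctions of Short Horn Clauses with Fewer Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Angluin, Frazier and Pitt identifies a Horn sentence with $m$ clauses over $n$ variables using $O(mn)$ equivalence queries and $O(m^2n)$ membership queries. We show that if the clauses have $k$ literals on average, the factor $n$ in the number of membership queries can be replaced by $k\log(4n/k)$. The algorithm is randomized, is always correct, proposes only Horn sentences, and has expected running time bounded by a polynomial independent of $k$. If other polynomial-time hypotheses are allowed, a deterministic algorithm makes the same replacement in the number of equivalence queries and in the running time as well.

**Keywords.** Horn sentences, exact identification, query complexity, mistake bounds, attribute-efficient learning

## 1. The problem

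Propositional Horn sentences are a standard example of a class learnable in Angluin's (1988) model of equivalence and membership queries. Angluin, Frazier and Pitt (1992) showed that a Horn sentence with $m$ clauses over $n$ variables can be identified in time $\tilde O(m^2n^2)$ with $O(mn)$ equivalence queries and $O(m^2n)$ membership queries. (The notation $\tilde O$ suppresses powers of $\log mn$.)

Their algorithm has since been studied closely. Arias and Balcázar (2011) proved that its output is a canonical basis. Majdoddin (2014) showed that refining several stored examples at once does not improve its worst case. Arias, Feigelson, Khardon and Servedio (2006) bounded the certificate size of the class. Bshouty, Goldman, Hancock and Matar (1996) studied how far membership queries can replace equivalence queries.

The 1992 bounds charge every clause as though it mentioned all $n$ variables. Yet $m$ clauses of average length $k$ can be described in $O(m\varphi(k))$ bits, where

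$$\varphi(k)=k\log_2(4n/k)\le 2n .$$

Two earlier methods exploit short descriptions. If every clause has at most $k$ literals, one may list all such clauses and apply elimination (Valiant, 1984) or Winnow (Littlestone, 1988). This takes time $n^{O(k)}$, which is polynomial only for constant $k$. Alternatively, the transformation of Blum, Hellerstein and Littlestone (1995) essentially replaces $n$ by the number of variables occurring in the whole sentence. This gains nothing when every variable occurs somewhere.

Our main results are as follows. Suppose the target has $m$ clauses of average length at most $k$.

| Algorithm | Hypotheses | Equivalence queries | Membership queries | Time |
|---|---|---|---|---|
| Angluin, Frazier and Pitt | Horn | $O(mn)$ | $O(m^2n)$ | $\tilde O(m^2n^2)$ |
| SHORT (Theorem 1) | extended | $O(m\varphi(k))$ | $O(m^2\varphi(k))$ | $\tilde O(m^2kn)$ |
| SHORT1 (Theorem 3) | Horn | $O(mn)$ | $O(m^2\varphi(k))$ | polynomial |

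SHORT is deterministic and is told neither $m$ nor $k$. In particular, it lowers the mistake bound for predicting Horn sentences with membership queries to the order of their description length. SHORT1 is given $k$, and its bounds hold in expectation over its own coin tosses, for any target and any choice of counterexamples.

Both algorithms improve the 1992 query bounds whenever $k=o(n)$. For example, with $m=n$ and $k=\log n$, the total number of queries with Horn hypotheses falls from $O(n^3)$ to $O(n^2\log^2n)$. For $k=\Theta(n)$ the query bounds in the table coincide. In that case we save a factor $\log m$, but not in polynomial time (Corollary 1).

Several ingredients are borrowed. Intersecting a counterexample with the first suitable stored example is the method of Angluin, Frazier and Pitt. The predictor of Section 3.2 combines Winnow with the shifting version of weighted majority (Littlestone & Warmuth, 1994). Winnow has also been combined with membership queries, in a different way, to learn DNF formulas (Alman, Nadimpalli, Patel & Servedio, 2025). Checking a predictor on a random fraction of its answers comes from label efficient learning (Helmbold & Panizza, 1997). Our contributions are a structure in which progress on a clause is never lost, and a Horn learner for which a wrong answer costs only one extra round.

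Section 2 fixes notation. Section 3 describes SHORT, and Section 4 analyzes it. Section 5 derives SHORT1, and Section 6 lists open problems.

## 2. Preliminaries

### 2.1. Horn sentences

Let $V$ be a set of $n$ variables and let $U=V\cup\{\mathbf F\}$, where $\mathbf F$ is the constant "false."

**Definition 1.** *A Horn clause $C$ is an implication $A_C\Rightarrow b_C$ with antecedent $A_C\subseteq V$ and consequent $b_C\in U\setminus A_C$. Its length $|C|$ is its number of literals, the empty clause being given length 1. A Horn sentence is a set of Horn clauses, read as their conjunction.*

The target $H_*$ has $m\ge1$ clauses of average length at most $k$, where $1\le k\le n$. Logarithms are to base 2, and

$$\lambda=\lfloor\log n\rfloor+1=\lceil\log(n+1)\rceil .$$

Since $\varphi$ is increasing and concave on $[1,n]$,

$$\lambda\le\varphi(1)\le\varphi(k)\qquad\text{and}\qquad\sum_{C\in H_*}\varphi(|C|)\le m\varphi(k).\tag{1}$$

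### 2.2. Positive and negative examples

We identify an assignment with the set of variables it makes true. In what follows, an unqualified "clause" is a clause of $H_*$.

**Definition 2.** *A set $x\subseteq U$ covers $C$ if $A_C\subseteq x$. It violates $C$ if in addition $b_C\notin x$. It is negative if it violates some clause, and positive otherwise.*

Every set we classify is a subset of $V$ or is $U$ itself, which is positive.

**Lemma 1.**

1. *If $x$ violates $C$ and $y$ covers $C$, then $x\cap y$ violates $C$.*
2. *If $x\cap y$ violates $C$, then both $x$ and $y$ cover $C$ and at least one violates it.*
3. *If $x\supseteq y\supseteq z$ and both $x$ and $z$ violate $C$, then so does $y$.*

**Proof:** An intersection contains $A_C$ exactly when both sets do, and omits $b_C$ exactly when at least one does. This gives the first two parts. For the third, $A_C\subseteq z\subseteq y$, while $b_C\notin x\supseteq y$. □

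We use two consequences without further comment. An intersection of positive sets is positive, and intersecting with a positive set creates no new violations.

**Definition 3.** *In a sequence $Y_1,\dots,Y_r$ of sets, position $i$ owns $C$ if $Y_i$ is the first set that covers $C$.*

### 2.3. The learning protocol

A membership query asks whether a set $x\subseteq V$ is positive. An equivalence query proposes a hypothesis, and is answered with "yes" or with a set that the hypothesis misclassifies. Counterexamples may be chosen by an adversary who sees the entire past. An *extended* hypothesis is any Boolean function with a polynomial-size description that can be evaluated in polynomial time.

## 3. The algorithm SHORT

### 3.1. Two obstacles

The algorithm of Angluin, Frazier and Pitt stores a sequence of negative examples. It replaces an example $s$ by $s\cap x$ when a negative counterexample $x$ makes this intersection smaller and still negative. Winnow learns a single clause of length $k$ with $O(\varphi(k))$ mistakes, so it is tempting to attach a copy of Winnow to each stored example.

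The first obstacle is that refinement may change the clause being learned. For the target $(a\wedge b\Rightarrow d)\wedge(a\Rightarrow c)$, the set $s=\{a,b,c\}$ violates only the first clause, while its refinement by $x=\{a\}$ violates only the second. The work done on the first clause is lost. We therefore keep all old refinements in a forest, from any node of which learning can resume.

The second obstacle concerns consequents. Proposing all of them and discarding them singly may cost $n$ counterexamples per clause. If we propose fewer, a negative counterexample $x\supseteq s$ may or may not violate the same clause as $s$, and a query on $s\cap x=s$ cannot tell us which. We therefore first sort examples into blocks by intersecting them with positive sets.

### 3.2. Predicting an antecedent

A *history* is a sequence of pairs $(z,\beta)$ with $z\subseteq V$ and $\beta\in\{0,1\}$. A pair *agrees with* $A$ if $\beta=1$ exactly when $A\subseteq z$. A predictor guesses each $\beta$ from $z$ and the preceding pairs. We need one that recovers from an arbitrary past.

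**Lemma 2.** *There is a deterministic predictor, using $\tilde O(n)$ space and $\tilde O(n)$ time per pair, with the following property. In any history, on any stretch of consecutive pairs that agree with $A_C$, it makes $O(\varphi(|C|))$ errors.*

**Proof:** There is one expert for each of the $\lambda$ powers of two $K\le n$. Expert $K$ starts with weight $K/n$ on every variable, and predicts 1 exactly when $V\setminus z$ has weight less than 1. When it errs, it doubles the weights on $V\setminus z$ if $\beta=0$ and zeroes them if $\beta=1$. It returns to its initial state after every $T_K+1$ errors, where

$$T_K=K+4K\lceil\log(n/K)\rceil\le4\varphi(K).$$

Choose $K$ with $K\le|C|<2K$, and run this expert from its initial state on pairs agreeing with $A_C$. No weight in $A_C$ is zeroed. Each doubling step doubles a weight in $A_C$ that is below 1, so there are at most $2K\lceil\log(n/K)\rceil$ such steps. The total weight starts at $K$, rises by less than 1 in a doubling step, and falls by at least 1 in a zeroing step. Hence there are at most $T_K$ errors. From an arbitrary state there are therefore at most $2T_K+1$.

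The predictor follows a weighted vote of the experts, breaking ties in favor of 1. Votes start at 1, and $W$ denotes their sum. When the predictor errs, it halves the vote of each erring expert whose vote exceeds $W/(4\lambda)$. Thus every vote is always at least $W/(8\lambda)$. At an error the erring experts hold at least $W/2$, of which at most $W/4$ escapes halving, so the new sum is at most $7W/8$.

If the predictor makes $e$ errors on the stretch, comparison with the vote of expert $K$ gives

$$(7/8)^e\ge 2^{-(2T_K+1)}/(8\lambda).$$

So $e=O(T_K+\log(8\lambda))=O(\varphi(|C|))$. All weights, and all votes after rescaling, have $O(\log n)$ bits. □

### 3.3. Description of SHORT

The algorithm keeps a sequence of *blocks*. A block $B$ consists of:

- two sets $Z\subseteq Y\subseteq U$;
- a multiset of *marks* $(s,D)$, where $s\subseteq V$ and $D\subseteq U$;
- a list of *nodes*, where node $u$ has a set $s_u\subseteq V$, a history, and possibly a parent.

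The sets $s$ and $s_u$ are *stored* in $B$. Ownership of clauses by blocks refers to the sequence of their sets $Y$. In block $B$, an element $b\in Y$ has weight

$$w(b)=2^{a(b)}/(n+1),$$

where $a(b)$ counts the marks of $B$ with $b\in D$. The weight of a set is the sum of the weights of its elements.

A node's parent and history never change, although a node and its parent may end up in different blocks. Descendants are proper descendants under the parent relation. A *leaf* is a node with no descendant in its own block. Cutting a block's list just before each leaf divides it into *runs*.

**Definition 4.** *A leaf $u$ of a block $B$ rejects $x$ if $w(Z\setminus x)\ge1$ and the predictor, after the history of $u$, predicts 1 on $x\cap Z$. The hypothesis $g$ rejects $x$ exactly when some leaf does.*

There are three operations.

*To give $u$ a child* with a specified set and pair, create a node with that set and with parent $u$. Its history is that of $u$ followed by the pair. Place it immediately before $u$.

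*To insert $z$ into $B$*, query $z\cap s_t$ for the last node $t$ of each run. If none is negative, append a parentless node with set $z$ and empty history. Otherwise take the first run that gave a negative answer, and scan it from its beginning for the first node $u$ with $z\cap s_u$ negative. Give $u$ a child with set $z\cap s_u$ and pair $(z,1)$.

*To split $B$*, replace it by a *lower* block, both of whose sets equal $Z$, followed by an *upper* block, both of whose sets equal $Y$. Query $s\cap Z$ for each stored set $s$. If it is negative, the mark or node goes to the lower block, with $s$ replaced by $s\cap Z$. Otherwise it goes unchanged to the upper block. Nodes keep their relative order.

The algorithm appears in Figure 1. Each test of whether a set is positive or negative is a membership query. One iteration of the loop is a *round*.

```
 1  Start with no blocks
 2  WHILE the equivalence query on g returns a counterexample x DO
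 3     IF g rejects x THEN                               /* x is positive */
 4        choose a leaf u, in a block B, that rejects x;  z := x ∩ Z
 5        IF s_u ∩ z is positive THEN give u a child with set s_u and pair (z,0)
 6        ELSE Z := z
 7             IF w(Y \ Z) ≥ λ THEN
                  split B, and delete the upper block if it stores nothing
 8     ELSE                                              /* x is negative */
 9        find the first block B for which x ∩ Y is negative
10        IF there is none THEN append an empty block with Y = Z = U
11        ELSE z := x ∩ Z
12             IF z is positive THEN split B
13             ELSE IF w(Z \ x) < 1 THEN add the mark (z, Z \ x) to B
14             ELSE insert z into B
15  Return g
```

*Figure 1.* The algorithm SHORT.

### 3.4. An example run of SHORT

Let $V=\{a,b,c\}$ and let the target be $a\Rightarrow b$. Suppose the first three counterexamples are all $\{a,c\}$. The first creates a block. The second adds a mark, raising the weights of $b$ and $\mathbf F$ to $1/2$. The third creates a node with set $\{a,c\}$. Now $g$ rejects $\{a\}$, $\{b\}$, $\{c\}$ and $\{a,c\}$.

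The positive counterexample $\{c\}$ creates a child in line 5, after which $g$ rejects only $\{a,c\}$. The negative counterexample $\{a\}$ creates a grandchild with set $\{a\}$, and both experts zero their weights on $b$ and $c$. Finally the positive counterexample $\{b\}$ makes both experts double their weight on $a$. The hypothesis then rejects exactly $\{a\}$ and $\{a,c\}$, as the target does.

## 4. Correctness and running time

SHORT stops only when an equivalence query succeeds, so it suffices to bound its work. We establish the invariants and then count the rounds of each kind.

**Lemma 3.** *Between rounds, every block $B$ has these properties.*

1. *$Y$ and $Z$ are positive, and $B$ owns a clause covered by $Z$.*
2. *Every set stored in $B$ is negative and violates only clauses owned by $B$.*
3. *For each node $v$ of $B$, its descendants in $B$ stand consecutively just before $v$, and their sets are contained in $s_v$.*
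4. *If $u$ precedes $v$ in $B$ and $s_u$ covers a clause violated by $s_v$, then $u$ is a descendant of $v$.*

**Proof:** We use induction on the rounds, beginning with properties 1 and 2.

In line 6 the set $z$ is positive and $s_u\cap z$ is negative. So $z$ covers a clause violated by $s_u$, and $B$ owns this clause. In line 10 a clause violated by $x$ is covered by no existing $Y$, so the new block owns it.

In lines 11–14, every clause violated by $x\cap Y$ is violated by $x$. An earlier block covering it would have been chosen in line 9, so $B$ owns it. The same therefore holds for the clauses violated by $z$. With Lemma 1, this gives property 2 for new marks and nodes.

A split gives the lower block those clauses of $B$ that $Z$ covers, and gives the upper block the rest. No other block loses a clause, even if the upper block is deleted. A set sent to the lower block violates only clauses of the first kind, and a set sent to the upper block only clauses of the second kind. The lower block owns a clause by property 1. An upper block retained in line 7 stores a set, and so owns a clause. In line 12 the upper block owns the clauses violated by $x\cap Y$, because $x\cap Z$ is positive.

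Properties 3 and 4 survive passing to a sublist and intersecting all its sets with one positive set. So they survive a split.

Now let $u$ receive a child. Its set is contained in $s_u$, and placing it just before $u$ preserves property 3. If the child covers a clause violated by a later node $v$, then $u$ covers it too, so $v$ is $u$ or an ancestor of $u$. It remains to show that no node preceding a new node covers a clause that the new node violates.

In line 5 this follows from property 4, since $u$ is a leaf. For line 14, property 3 shows that a node other than a leaf is immediately preceded by one of its descendants. Hence sets increase along a run. If a parentless node is appended, no last node of a run covers a clause violated by $z$, and so no earlier node does.

Finally, suppose $u$ receives a child in line 14, and a node $u'$ before $u$ covers a clause $C$ violated by $z\cap s_u$. Let $t=u'$ if $u'$ is in the run of $u$, and otherwise let $t$ be the last node of the run of $u'$. Then $t$ precedes $u$, the set $s_t$ covers $C$, and $z\cap s_t$ was found positive. As $z$ covers $C$, neither $z$ nor $s_t$ violates $C$. Hence $s_u$ violates $C$. Properties 4 and 3 now give $s_t\subseteq s_u$, so $s_t$ violates $C$, a contradiction. □

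**Lemma 4.** *The number of blocks and the total number of leaves are each at most $m$, and neither decreases from one round to the next.*

**Proof:** Each block owns a clause, and a split leaves at least one block in place of the old one. By Lemma 3, two nodes violating the same clause lie in one block, and one descends from the other. So distinct leaves violate disjoint, nonempty sets of clauses. A leaf remains a leaf in a split. A new node is a leaf, and the only node that can thereby cease to be one is its parent. □

**Lemma 5.** *Lines 5 and 14 are executed $O(m\varphi(k))$ times.*

**Proof:** Each execution creates a node, and nodes are never deleted. Call a node *ordinary* if it was created as the child of a leaf. Every other node increases the number of leaves, so there are at most $m$ others.

The last pair in the history of an ordinary node is an error of the predictor. In line 5 the leaf predicted 1 on $z$. In line 14 we have $w(Z\setminus x)\ge1$ although $g$ accepts $x$, so every leaf of $B$ predicted 0 on $z$.

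Fix a time and a clause $C$. The nodes now violating $C$, if any, lie on one parent path, from an oldest such node $v$ to a youngest such node $u$. Consider the set that each node on this path had when it was created. These sets decrease along the path. Those of $v$ and $u$ violate $C$, since they have later been intersected only with positive sets. By Lemma 1 they all violate $C$.

Take a node on the path after $v$, created with set $s$. If its last pair is $(z,1)$, then $A_C\subseteq s\subseteq z$. If it is $(z,0)$, then $s\cap z$ is positive, so $A_C\not\subseteq z$. These pairs thus form a stretch of the history of $u$ that agrees with $A_C$. By Lemma 2, only $O(\varphi(|C|))$ ordinary nodes violate $C$. Every node violates some clause, so (1) completes the proof. □

**Lemma 6.** *Line 13 is executed at most $m\lambda$ times.*

**Proof:** Marks are never deleted, and the set of each violates some clause. Suppose the sets of $j$ marks now violate $C$. Each has violated $C$ since its creation, and so has always been in the block owning $C$. At its creation the positive set $Z$ covered $C$, so $b_C\in Z\setminus x=D$. Just before the last of the $j$ marks was added,

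$$2^{j-1}/(n+1)\le w(b_C)\le w(Z\setminus x)<1 .$$

Hence $j\le\lambda$. □

**Lemma 7.** *There are at most $3m$ splits, and line 6 is executed at most $4m\lambda$ times.*

**Proof:** Let $\Phi$ be the sum of $w(Y)$ over all blocks. It starts at 0 and is never negative. Line 10 increases it by 1, and line 13 by less than 1.

A split divides each exponent $a(b)$ as $a'+a''$, and $2^{a'}+2^{a''}\le2^{a'+a''}+1$. So a split that retains both blocks increases $\Phi$ by at most 1. By Lemma 4, such splits and executions of line 10 number at most $m$ together.

A split that deletes its upper block sends every mark to the lower block, and so decreases $\Phi$ by $w(Y\setminus Z)\ge\lambda$. By Lemma 6 there are at most $(m+m\lambda)/\lambda\le2m$ of these.

It follows that at most $4m$ different blocks are ever present at the start of a round. During the life of a block its weights do not decrease, and each execution of line 6 on it increases $w(Y\setminus Z)$ by at least 1. It is therefore split by the $\lambda$-th such execution. □

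**Theorem 1.** *SHORT exactly identifies every Horn sentence over $n$ variables with $m$ clauses of average length at most $k$. It runs in time $\tilde O(m^2kn)$ and makes $O(mk\log(4n/k))$ equivalence queries, with extended hypotheses, and $O(m^2k\log(4n/k))$ membership queries.*

**Proof:** Each round executes one of lines 5, 6, 10, 12, 13 and 14. Lines 10 and 12 increase the number of blocks. By Lemmas 4–7 and (1), the number of rounds is $R=O(m\varphi(k))$. At most $R$ sets are ever stored.

There are at most $m$ blocks and $m$ runs. So a round makes $O(m)$ membership queries, apart from splits and scans that go past the first node of a run. Such a scan increases the number of leaves, so there are at most $m$ of them. There are at most $3m$ splits, and each scan or split costs at most $R$ queries. The total is $O(mR)$.

Store with each node the state of the predictor in place of its history. Evaluating or writing out $g$ then takes time $\tilde O(mn)$. Leaves and runs can be recomputed in time $\tilde O(R)=\tilde O(mn)$ per round. The remaining work is $\tilde O(n)$ per query. The total time is $\tilde O(mnR)=\tilde O(m^2kn)$. □

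## 5. Improving the algorithm to use Horn hypotheses

We now use SHORT as a *guide* for a second learner, which proposes Horn sentences and takes most of its membership answers from the guide's current hypothesis $g$. The construction works for any deterministic guide that receives at most $N\ge1$ counterexamples on the target. It has one parameter, a probability $\rho\in(0,1]$.

To *check* a set is to make a membership query on it and, if $g$ is wrong, to pass the set to the guide as a counterexample. This event is a *correction*, and there are at most $N$ corrections. To *audit* a list of sets is to check them in turn, stopping at the first correction. The audit *passes* if there is none, and *fails* otherwise. To *consult* on a set is to toss a coin: with probability $\rho$ we check the set and use its true label, and otherwise we use the label given by $g$.

The learner keeps a sequence of positive sets $Y_1,\dots,Y_r=U$, called *shelves*. Ownership now refers to this sequence. A set $s\subseteq Y_i$ *fits* shelf $i$ if $s$ is negative and $s\cap Y_j$ is positive for all $j<i$. In that case shelf $i$ owns every clause that $s$ violates.

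**Definition 5.** *A record on shelf $i$ is a triple $(s,y,Q)$, where $s\subseteq V$, $s\subseteq y\subseteq Y_i$, the set $y$ is positive, and $Q$ is a family of subsets of $V$. Its claims are the $i$ labels asserting that $s$ fits shelf $i$, together with the assertion that each member of $Q$ is positive. It is sound if all its claims are true.*

Claims always refer to the current shelves. Order the records on a shelf by componentwise inclusion of $(s,y)$. A record is *minimal* if none on its shelf is strictly smaller. The hypothesis is the Horn sentence

$$H=\{\,s\Rightarrow b\;:\;(s,y,Q)\text{ is a minimal record and } b\in y\setminus s\,\}.$$

To *divide* shelf $i$ by a positive set $y\subseteq Y_i$, insert a new shelf $y$ just before it. For each record $(s',y',Q')$ of the old shelf, consult on $s'\cap y$. If the reply is "negative," move the record to the new shelf as $(s'\cap y,\,y'\cap y,\,Q')$.

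The algorithm appears in Figure 2. The number $\mu$ serves as an estimate of $m$. It is doubled whenever, among the audits of line 15 made since it last changed, those that passed outnumber those that failed.

```
 1  Start with the single empty shelf U, and μ := 1
 2  REPEAT                                                  /* one round */
 3     WHILE g contradicts a claim of some record DO
          consult on the set concerned;
          delete the record if the reply contradicts the claim
 4     Make an equivalence query on H; on "yes" return H,
          otherwise let x be the counterexample
 5     IF H rejects x THEN
          choose a minimal record (s,y,Q), on shelf i, with s ⊆ x and y ⊈ x;
          z := s;  p := y ∩ x
 6     ELSE IF g accepts x THEN check x and end the round
 7     ELSE z := x;  i := r
 8        WHILE g rejects z ∩ Y_j for some j < i DO  z := z ∩ Y_j;  i := j
 9        p := Y_i
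10        IF a minimal record (s,y,Q) on shelf i has s ⊆ x THEN
             audit z, s, and the sets z ∩ Y_j and s ∩ Y_j for j < i;
             if the audit passes, divide shelf i by y;
             end the round
11     WHILE a record (s,y,Q) on shelf i has z ⊈ s and g rejects z ∩ s DO
12        IF g rejects z ∩ s ∩ Y_j for some j < i THEN
             audit z ∩ Y_j, s ∩ Y_j and z ∩ s ∩ Y_j;  end the round
13        ELSE z := z ∩ s
14     S := the maximal members of { s : (s,y,Q) is on shelf i and z ⊈ s }
15     IF |S| > 2μ THEN
          choose s uniformly from S, and a record (s,y,Q) on shelf i;
          audit the sets in its claims;  update μ
16     ELSE intersect p with y for every record (s,y,Q) on shelf i with z ⊆ s;
          add the record (z, p, { z ∩ s : s ∈ S }) to shelf i;
          with probability ρ audit the sets in its claims
```

*Figure 2.* The algorithm SHORT1.

**Lemma 8.** *Lines 6 and 12 always cause a correction. An audit in line 15 or 16 passes exactly when its record is sound. There are never more than $m$ shelves.*

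**Proof:** After line 3, $g$ agrees with all claims of all records, and it does not change until the final action of the round. On reaching line 10 or line 11, $g$ also agrees that $z$ fits shelf $i$. Line 13 preserves this.

In line 6, $g$ accepts a negative set. In line 12, $g$ accepts two sets and rejects their intersection, so it is wrong on one of the three. In line 16, $g$ accepts $z\cap s$ for each $s\in S$, because the loop of line 11 has ended. Thus $g$ agrees with every claim of a record being audited, and the audit passes exactly when all these claims are true.

For the last statement we show that every shelf owns a clause. Initially this is clear. Suppose the audit in line 10 passes, so that $z$ and $s$ do fit shelf $i$. A clause violated by $s$ is owned by shelf $i$ and covered by $y$.

A clause $C$ violated by $z$ is also owned by shelf $i$. It is violated by $x$, since $z$ was obtained by intersecting $x$ with positive sets. As $H$ accepts $x$ and $s\subseteq x$, we have $y\subseteq x$, so $b_C\notin y$. Since $y$ is positive, it does not cover $C$. Hence both shelves resulting from the division own a clause. Other shelves keep their clauses because $y\subseteq Y_i$. □

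The next lemma holds however many unsound records are present.

**Lemma 9.** *At any time, if $(s,y,Q)$ and $(s',y',Q')$ are sound records and $s$ and $s'$ violate a common clause, then one of $s,s'$ contains the other. There are at most $m(2n+2)$ sound records.*

**Proof:** Let $C$ be the common clause. Both records are on the shelf owning $C$. Records on different shelves never come together, so the two shared a shelf when the younger was created. At that moment, let $(z,p)$ and $(s_0,y_0)$ be the first two components of the younger and the older record. Later changes are intersections with positive sets, so $z$ and $s_0$ both violate $C$.

If $z\not\subseteq s_0$, some $s_1\in S$ contains $s_0$. Then $z\cap s_1$ violates $C$, although the younger record claims that it is positive. Hence $z\subseteq s_0$, and line 16 gives $p\subseteq y_0$. The two records have since undergone the same intersections, which proves the first statement.

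Moreover $(z,p)\ne(s_0,y_0)$. If the counterexample $x$ was positive, $(z,p)$ is strictly below the minimal record chosen in line 5. If $x$ was negative, the test in line 10 failed, so no record on the shelf had its first component contained in $x$, whereas $z\subseteq x$.

Thus, among the sound records whose first component violates $C$, the value of $|s|+|y|$ at creation strictly decreases from older to younger. This value lies between 0 and $2n+1$. Every sound record has a negative first component, and the second statement follows. □

Call it a *fault* when the algorithm consults on a set that the current $g$ misclassifies, or creates a record that is unsound. Let $F$ be the number of faults, $\mu_*$ the largest value of $\mu$, and $R$ the number of rounds of SHORT1. Write $\|X\|_c=(\mathbb E X^c)^{1/c}$.

**Lemma 10.** *For each fixed integer $c\ge1$,*

$$\|F\|_c=O(N/\rho),\qquad\|\mu_*\|_c=O(m),\qquad\|R\|_c=O(mn+N/\rho).$$

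**Proof:** Each fault is determined before its coin is tossed, and with probability $\rho$ that coin produces a correction. So $F$ is stochastically dominated by the number of independent tosses needed for $N+1$ successes. This gives the first bound.

In line 15 the members of $S$ are pairwise incomparable. By Lemma 9, at most $m$ of them belong to sound records. While $\mu$ has a fixed value at least $m$, each audit there passes with conditional probability at most $\theta=m/(2\mu)\le1/2$. By the gambler's ruin formula, the probability that passes ever outnumber failures is at most $\theta/(1-\theta)\le m/\mu$. If $\mu_0$ is the least power of two that is at least $m$, then

$$\Pr[\mu_*\ge2^j\mu_0]\le2^{-j(j-1)/2}.$$

This gives the second bound.

A sound record stays sound when another shelf is divided. Indeed, a new claim arises only if an earlier shelf $Y_j$ is divided by some $y$, and then $s\cap y=(s\cap Y_j)\cap y$ is positive. It also stays sound when its own shelf is divided, provided the consultation concerning it returns the true label. It can be deleted in line 3 only through a fault. So a record involved in no fault is always sound and is never deleted. Each fault involves one record. By Lemma 9, at most $m(2n+2)+F$ records are ever created.

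Every round but the last ends with a new record, a division, a correction, or a passed audit in line 15. There are fewer than $m$ divisions and at most $N$ corrections. By the rule for doubling $\mu$, at most $N+\log\mu_*$ audits pass in line 15. Therefore

$$R\le m(2n+3)+F+2N+\log\mu_*,$$

which gives the third bound. □

**Theorem 2.** *Suppose the guide receives at most $N$ counterexamples on the target. With probability 1, SHORT1 halts with a Horn sentence equivalent to the target. In expectation it makes $O(mn+N/\rho)$ equivalence queries, all on Horn sentences, and $O(m^2+mN+\rho m^2n)$ membership queries in addition to those of the guide.*

**Proof:** Lemma 10 gives termination and the number of equivalence queries.

Lines 6, 10 and 12 make $O(m)$ membership queries for each correction or division, hence $O(m(N+m))$ in all. A record has at most $m+2\mu_*$ claims. So line 15 makes at most $(2N+\log\mu_*)(m+2\mu_*)$ queries, which is $O(m(N+m))$ in expectation.

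Every other query depends on a fresh coin of bias $\rho$. Line 3 consults at most $R+N$ times, since each consultation causes a deletion or a correction. Divisions consult at most $mR$ times. Line 16 offers at most $R$ audits, each of at most $m+2\mu_*$ sets. The expected number of these queries is at most

$$\rho\,\mathbb E\big[N+(2m+2\mu_*+1)R\big]=O\big(\rho m(mn+N/\rho)\big),$$

by Lemma 10 and the Cauchy–Schwarz inequality. □

**Theorem 3.** *Given $k$, SHORT1 with guide SHORT exactly identifies every Horn sentence over $n$ variables with $m$ clauses of average length at most $k$, using only Horn sentences as hypotheses. In expectation it makes $O(mn)$ equivalence queries and $O(m^2k\log(4n/k))$ membership queries, and runs in time bounded by a fixed polynomial in $m$ and $n$.*

**Proof:** Let $\rho$ be the largest power of two not exceeding $\varphi(k)/(2n)$. By Theorem 1 we may take $N=O(m\varphi(k))$, and the guide makes $O(m^2\varphi(k))$ membership queries. Thus $N/\rho=O(mn)$, and Theorem 2 gives both query bounds. The running time is bounded by a fixed polynomial in $m$, $n$ and $R$, whose expectation is polynomial by Lemma 10. □

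If $k$ is unknown, we may choose $\rho$ as though $k$ were 1. Theorem 2 then gives the same bound on membership queries, with $O(mnk)$ equivalence queries.

Theorem 2 also yields a saving for clauses of unrestricted length when computation is free. The guide here is the generalized halving algorithm of Bshouty, Goldman, Hancock and Matar (1996).

**Corollary 1.** *Given $m\ge2$ and unlimited computation time, every Horn sentence with $m$ clauses over $n$ variables can be identified with an expected $O(mn)$ equivalence queries and $O(m^2n/\log m)$ membership queries, using Horn hypotheses of expected polynomial size.*

**Proof:** The guide keeps those of the $2^{O(mn)}$ sentences with $m$ clauses that agree with the answers it has received. While some set is given each label by at least a fraction $m^{-1/2}$ of them, it queries that set. It then proposes their majority vote.

Each membership query removes at least a fraction $m^{-1/2}$ of the sentences, so there are $O(m^{3/2}n)$ such queries. Each counterexample leaves at most that fraction, so $N=O(mn/\log m)$. Apply Theorem 2 with $\rho=1/\log m$, noting that $\log m=O(n)$. Each hypothesis has at most $(n+1)R$ clauses. □

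## 6. Conclusions

Horn sentences can be identified in expected polynomial time, using Horn hypotheses and $O(mn)$ equivalence queries, with a number of membership queries that is linear in the average clause length and only logarithmic in the number of variables. With extended hypotheses the algorithm is deterministic, and the number of counterexamples is of the order of the description length of the target.

Three questions remain. We do not know whether Theorem 3 can be made deterministic. We do not know whether a polynomial-time learner restricted to Horn hypotheses can manage with $\tilde O(mk)$ equivalence queries. Finally, it would be interesting to obtain the saving of Corollary 1 in polynomial time.
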